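# The limits of continuity criteria for maximal quasimonotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how far continuity can be used to recognize maximal quasimonotone operators in the sense of Bianchi, Hadjisavvas and Pini. We consider quasimonotone operators on an open set which are cone upper semicontinuous and whose values are nontrivial, convex and $w^*$-closed cones. In a weakly Lindelöf determined Banach space, hence in every separable or reflexive one, we prove that all restrictions of such an operator to open sets are maximal if and only if it has no flat. A flat is a relatively open piece of a closed affine subspace of positive dimension on which the operator equals the normal space to that subspace. Two constructions mark the limits of this result. On every space whose dual ball contains a $w^*$-copy of $[0,\omega_1]$, there is an operator of the above kind which has no flat and violates maximality at every point. On every space of dimension at least three, there is a nonmaximal operator which agrees on each bounded set with a maximal one; maximality is a local property exactly in dimension at most two.

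**Mathematics Subject Classification (2020):** 47H05, 47H04, 49J53, 46B26.

**Keywords:** Maximal quasimonotone operator, local maximality, cone upper semicontinuity, upper sign continuity, weakly Lindelöf determined space.

## 1. Introduction

It has been known since the work of Minty and Browder that the maximality of a monotone operator can be deduced from its continuity. An everywhere defined monotone operator with convex and $w^*$-closed values is maximal as soon as it is $s\times w^*$ upper semicontinuous, and every maximal monotone operator has these properties in the interior of its domain (see [12, Ch. 3]).

For generalized monotone operators the picture is less complete. The pseudomonotone case was treated by Hadjisavvas [10]. Notions of maximal quasimonotonicity were proposed by Aussel and Eberhard [1], by Bueno and Cotrina [4], and by Bianchi, Hadjisavvas and Pini [2], whose definition we adopt. In $\mathbb R^n$, maximality implies cone upper semicontinuity in the interior of the effective domain [2, Prop. 3.6]. In the other direction, an upper sign continuous quasimonotone operator is maximal if its values are convex, $w^*$-compact and do not contain the origin [2, Prop. 3.7]; see also [1, Lemma 9].

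The latter criterion requires the cones generated by the values to have $w^*$-compact bases. Example 3.8 and Remark 4.6 in [2] show that this requirement cannot simply be deleted, even for cone upper semicontinuous operators. It is not necessary, however. De Pascale and Pegon [6] recently proved that, in finite dimension, the normal cone operator of a lower semicontinuous quasiconvex function is maximal whenever all local minimizers are strict global minimizers. The values of such an operator may contain lines.

In this work we identify what must be assumed in place of a compact base, for operators that need not come from a function. We call an operator *locally maximal* if its maximality at a point can be verified in arbitrarily small neighborhoods, as happens in the maximality proofs of [2]. Consider a cone upper semicontinuous quasimonotone operator on an open set, with nontrivial, convex and $w^*$-closed conic values. If the space is weakly Lindelöf determined (WLD), we show that there is just one obstruction to local maximality. It is the one displayed by the normal cone operator of $|x_1|$ on the set $\{x_1=0\}$, and we call it a *flat*.

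We then show that this criterion meets three sharp limits.

- Local maximality can be replaced by maximality only in dimension at most two. In higher dimension no local condition, whatever its form, characterizes maximality.
- The criterion fails, even for pointed values, whenever the dual ball contains a $w^*$-copy of $[0,\omega_1]$. Among the spaces with Valdivia compact dual ball, which include all $L^1(\mu)$ spaces, it therefore holds exactly in the WLD ones.
- For pointed values in a WLD space, cone upper semicontinuity can be weakened to upper sign continuity if and only if the space is separable.

The material is arranged as follows. Section 2 contains the definitions and the tools from Banach space theory. In Section 3 we prove the characterization of local maximality. Section 4 is concerned with the three limits above.

## 2. Preliminaries

Throughout, $X$ is a real Banach space with dual $X^*$, and $B(x,r)$ denotes an open ball. For $K\subseteq X^*$ we put
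$$K^\circ=\{v\in X:\langle x^*,v\rangle\le0\ \ \forall x^*\in K\}.$$
A cone $K$ is *nontrivial* if $K\ne\{0\}$, and *pointed* if $K\cap(-K)=\{0\}$. An *open cone* is an open set stable under multiplication by positive scalars. The annihilator of a subspace $Y$ is $Y^\perp$, and the normal cone to a convex set $Z$ at $z\in Z$ is $N_Z(z)$.

For $T:X\rightrightarrows X^*$, the effective domain $\operatorname{edom}(T)$ is the set of points where $T$ contains a nonzero functional. The restriction $T|_V$ equals $T$ on $V$ and is empty elsewhere. The quasimonotone polar of $T$ is
$$T^\nu(x)=\{x^*\in X^*:\min\{\langle x^*,y-x\rangle,\langle y^*,x-y\rangle\}\le0\ \ \forall (y,y^*)\in\operatorname{Gr}(T)\};$$
its values are convex $w^*$-closed cones. Following [2], the operator $T$ is

(i) *quasimonotone* if $T(x)\subseteq T^\nu(x)$ for all $x$;

(ii) *maximal quasimonotone* if, in addition, $\operatorname{int}\operatorname{edom}(T)\neq\emptyset$ and $T^\nu(x)=\mathbb R_+T(x)$ for all $x\in\operatorname{int}\operatorname{edom}(T)$;

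(iii) *cone upper semicontinuous (cone usc)* at $x\in\operatorname{edom}(T)$ if, for every $w^*$-open cone $K$ with $T(x)\subseteq K\cup\{0\}$, we have $T(y)\subseteq K\cup\{0\}$ for all $y$ near $x$;

(iv) *upper sign continuous* at $x$ if the following holds for every $v\in X$: if $T(x+tv)$ contains a nonzero functional that is nonnegative at $v$ for all small $t>0$, then so does $T(x)$.

Property (iii) implies (iv) by [2, Prop. 2.2].

For a continuous convex function $f:X\to\mathbb R$, the adjusted normal cone operator is simply $N_f(x)=N_{\{f\le f(x)\}}(x)$. It is quasimonotone. Outside $C=\operatorname{argmin}f$ it is nontrivial and cone usc, and
$$N_f^\nu(x)=N_f(x)\ \text{ if }x\notin C,\qquad N_f^\nu(x)=X^*\ \text{ if }x\in C\tag{2.1}$$
(see [2, Th. 4.4 and 4.9]).

We now introduce the two notions to be compared.

**Definition 2.1.** A quasimonotone operator $T$ is *locally maximal* at $x\in\operatorname{dom}(T)$ if $(T|_V)^\nu(x)=\mathbb R_+T(x)$ for every neighborhood $V$ of $x$.

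Equivalently, for each $x^*\notin\mathbb R_+T(x)$ there are $(y_j,y_j^*)\in\operatorname{Gr}(T)$ such that
$$y_j\to x,\qquad\langle x^*,y_j-x\rangle>0,\qquad\langle y_j^*,x-y_j\rangle>0.\tag{2.2}$$
The operator is locally maximal at all points of an open set $U\subseteq\operatorname{edom}(T)$ if and only if its restrictions to all nonempty open subsets of $U$ are maximal. If this holds for $U=\operatorname{int}\operatorname{edom}(T)\ne\emptyset$, then $T$ is maximal.

**Definition 2.2.** A *flat* of $T$ is a nonempty relatively open subset $W$ of a translate of a closed linear subspace $Y\ne\{0\}$, such that $\mathbb R_+T(w)=Y^\perp$ for all $w\in W$. Its dimension is $\dim Y$.

The operators in Example 3.8 and Remark 4.6 of [2] both have one-dimensional flats. This accounts for their lack of maximality:

**Proposition 2.3.** *Let $T$ be quasimonotone and let $w$ belong to a flat $W$ of $T$. Then $T$ is not locally maximal at $w$. If $W$ has dimension one, then even $T^\nu(w)\neq\mathbb R_+T(w)$.*

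*Proof.* Let $E$ be the set of points $y$ such that $\langle y^*,w-y\rangle>0$ for some $y^*\in T(y)$. Then $(T|_V)^\nu(w)$ consists of the functionals that are nonpositive on $(E\cap V)-w$. Since $\mathbb R_+T(w)=Y^\perp$, quasimonotonicity gives $E\subseteq w+Y$. Moreover $E\cap W=\emptyset$. Thus $E$ misses a neighborhood $V$ of $w$, and $(T|_V)^\nu(w)=X^*\ne Y^\perp$.

Let $Y=\mathbb Rd$. Two points of $E$ on opposite sides of $w$ would violate quasimonotonicity, so we may assume $E\subseteq w-\mathbb R_+d$. Every $x^*$ with $\langle x^*,d\rangle>0$ then lies in $T^\nu(w)\setminus Y^\perp$. □

The space $X$ is *weakly Lindelöf determined* (WLD) if it has a subset $\Gamma$ with dense linear span such that each $x^*\in X^*$ vanishes at all but countably many points of $\Gamma$. Weakly compactly generated spaces, in particular separable and reflexive ones, are WLD, and so are closed subspaces of WLD spaces (see [11, Ch. 5]). A diagonal argument on $\Gamma$ shows that bounded sequences in the dual of a WLD space have $w^*$-convergent subsequences.

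We will use two classical results.

- *Bishop–Phelps and Brøndsted–Rockafellar* (see [15, Ch. 3]). The support points of a closed convex set $D$ are dense in its boundary. If $x\in D$, $t>0$ and $\sup_{y\in D}\langle\ell,y-x\rangle\le t$, then there are $y\in D$ and $y^*\in N_D(y)$ with $\|y-x\|\le\sqrt t$ and $\|y^*-\ell\|\le\sqrt t$.
- *Johnson–Rosenthal* [13, Th. III.1]. In the dual of a separable space, a $w^*$-null sequence with norms bounded away from zero has a $w^*$-basic subsequence $\{z_j^*\}$. This means that there are vectors $u_j$ biorthogonal to it such that $z^*=\sum_j\langle z^*,u_j\rangle z_j^*$, in the $w^*$ topology, for all $z^*$ in its $w^*$-closed linear span.

Let $\mathcal F$ be the family of nonempty finite symmetric subsets of $X$. For $F\in\mathcal F$ put
$$L_F=\{x^*\in X^*:\|x^*\|\le\max_{u\in F}\langle x^*,u\rangle\}.$$
The next lemma is the usual winning strategy in Gruenhage's game [9].

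**Lemma 2.4.** *Let $X$ be WLD. There is a rule assigning a set $F_j\in\mathcal F$ to each finite sequence $z_1^*,\dots,z_{j-1}^*$ of unit functionals, such that every sequence of unit functionals with $z_j^*\notin L_{F_j}$ for all $j$ is $w^*$-null.*

*Proof.* List the points of $\Gamma$ where $z_i^*$ does not vanish as $\{\gamma_{i,k}\}_k$, allowing repetitions, and set $F_j=\{0\}\cup\{\pm j\gamma_{i,k}:i,k<j\}$. Then $|\langle z_j^*,\gamma_{i,k}\rangle|<1/j$ for $j>i,k$. All the functionals vanish at the remaining points of $\Gamma$. Since the sequence is bounded, it is $w^*$-null. □

Cone upper semicontinuity will enter only through the following consequence.

**Lemma 2.5.** *Let $X$ be WLD, let $T$ be cone usc at $z$, and let $T(z)$ be a cone. Then:*

(S) *if $z_j\to z$, $z_j^*\in T(z_j)\setminus T(z)$, $\inf_j\|z_j^*\|>0$ and $z_j^*\xrightarrow{w^*}z^*$, then $z^*\in T(z)\setminus\{0\}$.*

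*Proof.* We first show that, after passing to a subsequence, $R=\mathbb R_+z^*\cup\bigcup_j\mathbb R_+z_j^*$ is $w^*$-closed. If $z^*\ne0$, this holds because $R$ is generated by a $w^*$-compact set not containing $0$.

If $z^*=0$, put $N=\bigcap_j\ker z_j^*$. The quotient $X/N$ is separable, since $N$ contains all but countably many points of $\Gamma$. We may therefore assume that $\{z_j^*\}$ is $w^*$-basic in $(X/N)^*=N^\perp$. The coordinates of a point in the $w^*$-closure of $R$ are nonnegative, and the product of any two of them is zero. Such a point belongs to $R$.

If the conclusion of (S) failed, we would have $R\cap T(z)=\{0\}$. The $w^*$-open cone $K=X^*\setminus R$ would then contradict cone upper semicontinuity. □

## 3. A necessary and sufficient condition for local maximality

In this section $X$ is WLD. Our plan is to confine the failure of local maximality to smaller and smaller convex sets. For this we need a class of operators that is stable under such a descent.

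**Definition 3.1.** Let $V\subseteq X$ be open and convex, and let $Z$ be a nonempty convex set with $Z=\overline Z\cap V$. A quasimonotone operator $T$ with domain $Z$ is *admissible on $Z$* if, for every $z\in Z$, the set $T(z)$ is a convex $w^*$-closed cone containing $N_Z(z)$, and (S) holds at $z$.

The graph of an admissible operator is $s\times w^*$ sequentially closed in $Z\times X^*$. Indeed, if $z_j^*\xrightarrow{w^*}z^*\notin T(z)$, then eventually $z_j^*\notin T(z)$ and $\|z_j^*\|\ge\|z^*\|/2>0$, so (S) applies.

**Lemma 3.2.** *Let $T$ be admissible on $Z$, with $0\in Z$, and let $Y$ be the closed linear span of $Z$. Then $T_Y(z)=\{z^*|_Y:z^*\in T(z)\}$ is admissible on $Z$ in the space $Y$. Moreover, $z^*\in T(z)$ if and only if $z^*|_Y\in T_Y(z)$.*

*Proof.* We have $Y^\perp\subseteq N_Z(z)\subseteq T(z)$, hence $T(z)^\circ\subseteq Y$. By the bipolar theorem, $T_Y(z)$ is the polar of $T(z)^\circ$ in $Y^*$, and the last assertion follows. Only (S) requires further proof.

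Let $z_j\to z$, $s_j\in T_Y(z_j)\setminus T_Y(z)$, $\inf\|s_j\|>0$ and $s_j\xrightarrow{w^*}s$. Take norm-preserving extensions $z_j^*$ of $s_j$, and a subsequence with $z_j^*\xrightarrow{w^*}z^*$. By (S), $z^*\in T(z)$, so $s\in T_Y(z)$. If $s=0$, then $z^*\in Y^\perp$. In that case the functionals $z_j^*-z^*\in T(z_j)\setminus T(z)$ are $w^*$-null and have norms at least $\|s_j\|$, contrary to (S). □

The first step of the next proof is a conic version of the compactness of the active boundary of an upper semicontinuous map, due to Choquet and Dolecki (see [8]).

**Lemma 3.3.** *Let $T$ be admissible on $Z$, $x\in Z$ and $a\notin T(x)$. Then there are a polytope $Q\subseteq X$ on which $a$ is positive, and $r>0$ with $B(x,r)\subseteq V$, such that*
$$\min_{q\in Q}\langle y^*,q\rangle\le0\qquad\forall y\in Z\cap B(x,r),\ y^*\in T(y).\tag{3.1}$$

*Proof.* There is $F\in\mathcal F$ such that $T(y)\setminus T(x)\subseteq L_F$ for all $y$ near $x$. Otherwise Lemma 2.4 would give $y_j\to x$ and a $w^*$-null sequence of unit functionals $y_j^*\in T(y_j)\setminus T(x)$, contrary to (S).

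Choose $v\in T(x)^\circ$ with $\langle a,v\rangle>0$, and $\varepsilon>0$ so small that $a$ is positive on $Q=v+\varepsilon\operatorname{co}F$. If (3.1) fails for every $r$, there are $y_j\to x$ and unit functionals $y_j^*\in T(y_j)$ with
$$\langle y_j^*,v\rangle>\varepsilon\max_{u\in F}\langle y_j^*,u\rangle\ge0.$$
Then $y_j^*\notin T(x)$. For large $j$ we thus have $y_j^*\in L_F$, and so $\langle y_j^*,v\rangle\ge\varepsilon$. A subsequential $w^*$-limit belongs to $T(x)$ and is positive at $v$, a contradiction. □

**Proposition 3.4.** *Let $T$ be admissible on the open convex set $V$. Let $\{Z_i\}$ be a chain of convex, relatively closed subsets of $V$ with nonempty intersection $Z$. If each $T|_{Z_i}$ is admissible on $Z_i$, then $T|_Z$ is admissible on $Z$.*

*Proof.* Suppose that $x\in Z$ and $a\in N_Z(x)\setminus T(x)$. Take $Q$ and $r$ from Lemma 3.3, applied on $V$. Put $m=\max_{q\in Q}\|q\|$ and fix $t>0$ with $\sqrt t<\min\{r,1/m\}$.

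The compact set $x+tQ$ lies in $V$ and misses $Z$. Hence it misses some $Z_i$, and therefore $\overline{Z_i}$. Since $x\in Z_i$, strict separation and a normalization give $\ell\in X^*$ with
$$\min_{q\in Q}\langle\ell,q\rangle=1,\qquad\sup_{y\in Z_i}\langle\ell,y-x\rangle<t.$$
The Brøndsted–Rockafellar theorem yields $y\in\overline{Z_i}\cap B(x,r)\subseteq Z_i$ and $y^*\in N_{Z_i}(y)\subseteq T(y)$ with $\|y^*-\ell\|\le\sqrt t$. Then $y^*\ge1-m\sqrt t>0$ on $Q$, contrary to (3.1). □

We show next that a set carrying an admissible operator is solid in its closed affine hull.

**Proposition 3.5.** *Let $T$ be admissible on $Z$, and let $Z-Z$ have dense linear span. Then:*

i) *every nonempty relatively open set $O\subseteq Z$ contains a nonempty relatively open convex set $W$ such that $T(W)\subseteq L_F$ for some $F\in\mathcal F$;*

ii) $\operatorname{int}Z\ne\emptyset$.

*Proof.* i) Consider the open balls $B$ with center in $Z$ such that $\overline B\subseteq V$ and $Z\cap B\subseteq O$. We claim that, for one such ball and some $F$, the set $T(z)\setminus L_F$ does not depend on $z\in Z\cap B$.

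Assume the contrary, and start from any such ball $B_1$. Given $B_j$, let $F_j$ be prescribed by Lemma 2.4. There are $z_j,z_j'\in Z\cap B_j$ and a unit functional
$$z_j^*\in T(z_j)\setminus\big(T(z_j')\cup L_{F_j}\big).$$
By sequential closedness, there is a ball $B_{j+1}\subseteq B_j$ centered at $z_j'$, of radius less than $1/j$, such that $z_j^*\notin T(y)$ for all $y\in Z\cap\overline{B_{j+1}}$. The closed balls shrink to a point $z\in\overline Z\cap V=Z$. We get $z_j\to z$, $z_j^*\in T(z_j)\setminus T(z)$ and $z_j^*\xrightarrow{w^*}0$. This contradicts (S) and proves the claim.

Put $W=Z\cap B$, and let $G$ be the common value of $T(z)\setminus L_F$ on $W$. The set $\mathbb R_+(W-W)=\mathbb R_+(Z-Z)$ is a dense subspace. If $a,b\in G$ were not positive multiples of each other, we could therefore find $z,z'\in W$ with $\langle a,z'-z\rangle>0>\langle b,z'-z\rangle$. The pairs $(z,a)$ and $(z',b)$ would violate quasimonotonicity. So $G$ lies in a single ray, and adding two opposite vectors to $F$ gives $T(W)\subseteq L_F$.

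ii) Take $W$ and $F$ as in i). For each $u\in F$ choose $u'=s_u(w_u-w_u')$, with $s_u\ge0$ and $w_u,w_u'\in W$, such that $\|u'-2u\|\le1$. Every unit functional in $L_F$ is at least $1$ at some $u'$. Let $z\in W$ be the average of all the points $w_u,w_u'$. For some $\varepsilon>0$ we have $z+\varepsilon u'\in W$ for all $u\in F$.

If $y\in W$ and $y^*\in N_Z(y)$ has norm one, then $y^*\in L_F$. For a suitable $u'$ it follows that
$$\varepsilon\le\langle y^*,\varepsilon u'\rangle\le\langle y^*,y-z\rangle\le\|y-z\|.$$
Thus $\overline Z$ has no support points near $z$. By the Bishop–Phelps theorem, $z\in\operatorname{int}\overline Z\cap V=\operatorname{int}Z$. □

Let us call an operator $S$ *regular* at $z$ if there is $e\in X$ such that
$$\|y^*\|\le\langle y^*,e\rangle\quad\text{for all }y\text{ near }z\text{ and all }y^*\in S(y).\tag{3.2}$$
For $T$ admissible on $Z$, let $\Omega$ be the set of points of $\operatorname{int}Z$ where $T$ is regular. The next set in our descent will be the solution set of a Minty variational inequality:
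$$M=\{z\in Z:\langle y^*,z-y\rangle\le0\ \ \forall y\in\Omega,\ y^*\in T(y)\}.\tag{3.3}$$
It is convex and relatively closed in $V$.

**Proposition 3.6.** *Under the assumptions of Proposition 3.5, suppose that $T$ is nontrivial at every point of $\operatorname{int}Z$. Then $M$ has empty interior, and $T$ is regular and locally maximal at every point of $Z\setminus M$.*

*Proof.* *Step 1: $\Omega$ is dense in $Z$.* Take an open set $W\subseteq\operatorname{int}Z$ as in Proposition 3.5-i). The finitely many sets
$$W_u=\{y\in W:\ \|y^*\|\le1=\langle y^*,u\rangle\text{ for some }y^*\in T(y)\},\qquad u\in F,$$
are closed in $W$ and cover it. So one of them has nonempty interior.

Let $y\in\operatorname{int}W_u$, $y^*\in T(y)$ and $\|h\|<1$. For small $t>0$ the point $y-t(u+h)$ is in $W_u$, so $T$ contains there a functional positive at $u+h$. Quasimonotonicity gives $\langle y^*,u+h\rangle\ge0$. Hence $\|y^*\|\le\langle y^*,u\rangle$, and $\operatorname{int}W_u\subseteq\Omega$. As $\operatorname{int}Z$ is dense in $Z$, so is $\Omega$.

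Since $T$ is nontrivial on $\Omega$, no point of $\Omega$ is interior to $M$. Thus $\operatorname{int}M=\emptyset$.

*Step 2: $T$ is regular at each $z\in Z\setminus M$.* Take $y\in\Omega$ and $y^*\in T(y)$ with $\langle y^*,z-y\rangle>0$. Let $e$ satisfy (3.2) on a ball $B(y,\rho)\subseteq Z$. Choose successively

- $\eta>0$ such that $y^*$ is positive at $v=z-y-\eta e$;
- $\sigma\in\,]0,\eta/2[$ such that $y^*$ is positive on $B(v,\sigma)$;
- $t\in\,]0,1[$ such that $y+tB(v,\sigma)\subseteq B(y,\rho)$.

Let $w=y+tv'$ with $v'\in B(v,\sigma)$, and let $w^*\in T(w)\setminus\{0\}$. By quasimonotonicity, $\langle w^*,v'\rangle\ge0$. For $z'\in Z\cap B(z,t\sigma/2)$ we have
$$z'-w=(1-t)v'+\eta e+(v-v')+(z'-z),$$
so $\langle w^*,z'-w\rangle\ge(\eta-2\sigma)\|w^*\|>0$. Consequently, every $z^*\in T(z')$ satisfies $\langle z^*,w-z'\rangle\le0$ for all $w\in B(y+tv,t\sigma)$. As in the proof of [2, Th. 4.9], this gives
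$$t\sigma\|z^*\|\le\langle z^*,z'-y-tv\rangle\le\langle z^*,z-y-tv\rangle+\tfrac{t\sigma}2\|z^*\|,$$
which is regularity at $z$.

*Step 3: $T$ is locally maximal at each $x\in Z\setminus M$.* Let $e$ satisfy (3.2) at $x$, and let $x^*\notin T(x)$. Take $v_0\in T(x)^\circ$ with $\langle x^*,v_0\rangle>0$. For small $\eta>0$, each $v\in B(v_0-\eta e,\eta)$ satisfies
$$\langle x^*,v\rangle>0>\langle z^*,v\rangle\qquad\forall z^*\in T(x)\setminus\{0\}.\tag{3.4}$$
This ball lies in $T(x)^\circ\subseteq N_Z(x)^\circ=\overline{\mathbb R_+(Z-x)}$. We can therefore choose $v$ in it so that $y_j=x+v/j\in\operatorname{int}Z$ for large $j$.

Take unit functionals $y_j^*\in T(y_j)$. If $\langle y_j^*,v\rangle\ge0$ for infinitely many $j$, these functionals are outside $T(x)$. By (S), a subsequential limit lies in $T(x)\setminus\{0\}$, contrary to (3.4). Hence $\langle y_j^*,v\rangle<0$ eventually, and (2.2) holds. □

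The descent can continue because $T$ contains the whole normal cone to $M$. As there are no sublevel sets to work with, we obtain this from a fixed point argument.

**Proposition 3.7.** *Under the assumptions of Proposition 3.6, if $M\ne\emptyset$, then $T|_M$ is admissible on $M$.*

*Proof.* Suppose that $x\in M$ and $a\in N_M(x)\setminus T(x)$, and take $Q$ and $r$ from Lemma 3.3.

We first extend $T$ beyond $Z$. Fix a ball $B(z_0,\rho)\subseteq Z$, let $p$ be the gauge of $\overline Z-z_0$, and let
$$\pi(y)=z_0+\frac{y-z_0}{\max\{1,p(y-z_0)\}}$$
be the radial retraction onto $\overline Z$. By continuity, there is an open ball $B\subseteq B(x,r)$ centered at $x$ with $\pi(B)\subseteq Z\cap B(x,r)$. The open set $O=\{y\in B:\langle a,y-x\rangle>0\}$ misses $M$. For $y\in O$ define
$$S(y)=\begin{cases}T(y)&\text{if }y\in Z,\\ N_Z(\pi(y))&\text{if }y\notin Z.\end{cases}$$
Note that $S(y)\subseteq T(\pi(y))$. The operator $S$ has three properties.

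(a) *$Q\cap S(y)^\circ\ne\emptyset$ for all $y\in O$.* Otherwise, strict separation and the bipolar theorem would give an element of $S(y)$ positive on $Q$, contrary to (3.1).

(b) *For all $y\in O$ there is $y^*\in S(y)\setminus\{0\}$ with $\langle y^*,y-x\rangle\ge0$.* If $y\in\operatorname{int}Z$, then $y\in\Omega$ by Proposition 3.6, and any nonzero element works because $x\in M$. Otherwise $\pi(y)$ is a boundary point of $Z$, and we take a nonzero $y^*\in N_Z(\pi(y))$. It is nonnegative at $\pi(y)-x$ and at $y-\pi(y)\in\mathbb R_+(\pi(y)-z_0)$.

(c) *$S$ is regular at every point of $O$, and its graph is sequentially closed in $O\times X^*$.* At points of $Z$ this follows from $S\subseteq T\circ\pi$ and the corresponding properties of $T$ on $Z\setminus M$. Near the other points $S=N_Z\circ\pi$. This map is sequentially closed, and it is regular because $\rho\|y^*\|\le\langle y^*,\pi(y)-z_0\rangle$ for $y^*\in N_Z(\pi(y))$.

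Fix $t>0$ with $x+tQ\subseteq O$. Cover this compact set by open sets $O_1,\dots,O_k\subseteq O$ on which $S$ satisfies the inequality in (3.2) with vectors $e_1,\dots,e_k$. For small $\delta>0$ the polytope
$$Q'=Q-\delta\operatorname{co}\{0,e_1,\dots,e_k\}$$
satisfies $\Sigma:=x+tQ'\subseteq\bigcup_iO_i$.

Given $y\in\Sigma\cap O_i$, choose $q\in Q\cap S(y)^\circ$ and put $u_y=q-\delta e_i\in Q'$. For $y'$ near $y$, all nonzero elements of $S(y')$ are negative at $u_y$. Otherwise there would be $y_j\to y$ and $y_j^*\in S(y_j)$ with
$$\|y_j^*\|\le\langle y_j^*,e_i\rangle=1,\qquad\langle y_j^*,q\rangle\ge\delta,$$
and a subsequential limit would contradict $q\in S(y)^\circ$.

A partition of unity now gives a continuous map $u:\Sigma\to Q'$ such that $\langle y^*,u(y)\rangle<0$ for all $y\in\Sigma$ and $y^*\in S(y)\setminus\{0\}$. By Brouwer's theorem, $y=x+tu(y)$ for some $y\in\Sigma$. This contradicts (b). □

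We can now prove the main result of this section.

**Theorem 3.8.** *Let $X$ be WLD, let $T:X\rightrightarrows X^*$ be quasimonotone, and let $U\subseteq\operatorname{edom}(T)$ be nonempty and open. Assume that, at every $x\in U$, the operator $T$ is cone usc and $\mathbb R_+T(x)$ is convex and $w^*$-closed.*

*Then $T$ is locally maximal at each point of $U$ that has a neighborhood containing no flat. In particular, the following are equivalent:*

i) *$U$ contains no flat of $T$;*

ii) *$T|_V$ is maximal quasimonotone for every nonempty open set $V\subseteq U$.*

*Proof.* We may assume $T=\mathbb R_+T$. Let $V\subseteq U$ be an open ball centered at $x$ and containing no flat, and translate so that $x=0$. By Lemma 2.5, $T|_V$ is admissible on $V$. Consider the convex, relatively closed sets $Z\subseteq V$ containing $x$ for which $T|_Z$ is admissible on $Z$. By Proposition 3.4 and Zorn's lemma, there is a minimal such set $Z$.

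If $Z=\{x\}$, then $T(x)\supseteq N_Z(x)=X^*$, and there is nothing to prove. Otherwise let $Y\ne\{0\}$ and $T_Y$ be given by Lemma 3.2 for $T|_Z$. By Proposition 3.5, $Z$ has nonempty interior in $Y$.

Suppose that $T_Y(z)=\{0\}$ at a point of this interior. By (S) and the $w^*$ sequential compactness of the dual ball, $T_Y$ is trivial near $z$. Then $T=Y^\perp$ on a relatively open subset of $Y$ contained in $V$, which has been excluded.

So Propositions 3.6 and 3.7 apply to $T_Y$. The corresponding set $M$ is a proper subset of $Z$. If $x\in M$, then Proposition 3.7 and the last assertion of Lemma 3.2 make $T|_M$ admissible on $M$, contrary to minimality. Thus $x\notin M$, and $T_Y$ is locally maximal at $x$. By Lemma 3.2 and (2.2), so is $T$.

This proves the first assertion and i)⇒ii). The converse follows from Proposition 2.3. □

**Corollary 3.9.** *Let the assumptions of Theorem 3.8 hold with $U=\operatorname{int}\operatorname{edom}(T)$.*

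i) *If $\mathbb R_+T(x)$ is pointed for all $x\in U$, then $T$ is maximal quasimonotone.*

ii) *If $U$ is convex, then $T$ is locally maximal at all points of $U$ outside a nowhere dense convex set.*

*Proof.* For i), a nontrivial pointed cone is not a subspace, so $U$ contains no flat. For ii), apply Proposition 3.6 to $\mathbb R_+T|_U$, with $Z=V=U$. □

In finite dimension the assumptions of Theorem 3.8 are also necessary, and we obtain a complete description.

**Corollary 3.10.** *Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be quasimonotone, with $U=\operatorname{int}\operatorname{edom}(T)\ne\emptyset$. Then $T$ is locally maximal at every point of $U$ if and only if, on $U$, the operator $\mathbb R_+T$ is cone usc, has closed convex values and has no flat. If $n\le2$, these conditions are also equivalent to the maximality of $T$.*

*Proof.* If $T$ is maximal, then on $U$ the operator $\mathbb R_+T=T^\nu$ has closed convex values, and it is cone usc by [2, Prop. 3.6]. The first assertion thus follows from Theorem 3.8. If $n\le2$, a flat in $U$ must have dimension one, and Proposition 2.3 excludes this when $T$ is maximal. □

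## 4. Sharpness with respect to the dimension, the space and the continuity

We begin with the restriction $n\le2$ in Corollary 3.10. For $\ell\in X^*\setminus\{0\}$, the operator $N_{|\ell|}$ equals $\mathbb R_+\ell$, $\mathbb R\ell$ or $-\mathbb R_+\ell$ according as $\ell$ is positive, zero or negative. If $\dim X\ge2$, it is not maximal, by (2.1); this is Remark 4.6 in [2]. We show that from dimension three on, no bounded region reveals this failure.

The three pairs used in the proof form the standard example of a quasimonotone operator that is not properly quasimonotone, due to Daniilidis and Hadjisavvas (see [5]).

**Theorem 4.1.** *Let $X$ be any Banach space with $\dim X\ge3$, let $\ell\in X^*\setminus\{0\}$, and let $D\subseteq X$ be bounded. There is a cone usc quasimonotone operator $T$ with $\operatorname{edom}(T)=X$ and $T=T^\nu$, such that $T=N_{|\ell|}$ on $D$.*

*Proof.* Choose a continuous linear surjection $P:X\to\mathbb R^3$ whose third coordinate is $\ell$. Let $\Delta$ be a triangle in the plane $\{\xi_3=0\}$ with vertices $a_1,a_2,a_3$; indices are taken modulo $3$. Regard its barycentric coordinates $\lambda_i$ as affine functions on $\mathbb R^3$ independent of $\xi_3$. We take $\Delta$ so large that the open prism $\Pi=\{\lambda_1,\lambda_2,\lambda_3>0\}$ contains $P(D)$.

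Put $b_i=\nabla\lambda_{i+1}$, so that
$$\langle b_i,\xi-a_i\rangle=\lambda_{i+1}(\xi)\qquad\forall\xi\in\mathbb R^3.\tag{4.1}$$
Let $f$ be the Euclidean distance from $\Delta$, and add the three pairs $(a_i,b_i)$ to the graph of $N_f$. The result is quasimonotone, by (2.1) and because $\langle b_{i+1},a_i-a_{i+1}\rangle=\lambda_{i+2}(a_i)=0$. By Zorn's lemma it has a quasimonotone extension $S$ maximal for inclusion, that is, with $S=S^\nu$. Since $\operatorname{edom}(N_f)=\mathbb R^3$, the operator $S$ is everywhere nontrivial, and it is cone usc by [2, Prop. 3.6].

Let us compute $S$ on $\Pi$. If $\xi\in\Pi\setminus\Delta$, then (2.1) gives
$$S(\xi)=N_f(\xi)=\mathbb R_+(0,0,\xi_3).$$
If $\xi\in\Pi\cap\Delta$ and $\xi^*\in S(\xi)$, then (4.1) gives $\langle\xi^*,a_i-\xi\rangle\le0$ for all $i$. As $\sum_i\lambda_i(\xi)(a_i-\xi)=0$ with positive coefficients, all three are equalities. Hence $S(\xi)=N_f(\xi)=\mathbb R(0,0,1)$.

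Define $T(x)=P^*S(Px)$. This operator is quasimonotone, cone usc and everywhere nontrivial, and it equals $N_{|\ell|}$ on $D$.

Finally, let $x^*\in T^\nu(x)$. Since $\sum_i\lambda_i=1$, we have $\lambda_{i+1}(Px)>0$ for some $i$. By (4.1), $\langle x^*,y-x\rangle\le0$ for all $y\in P^{-1}(a_i)$. So $x^*$ vanishes on $\ker P$, and $x^*=P^*\xi^*$ for some $\xi^*$. As $P$ is onto, $\xi^*\in S^\nu(Px)=S(Px)$. Thus $x^*\in T(x)$. □

Since $T=T^\nu$, these operators are also maximal in the stronger sense of graph inclusion used in [4].

**Corollary 4.2.** *For a Banach space $X\neq\{0\}$ the following are equivalent:*

i) $\dim X\le2$;

ii) *every maximal quasimonotone operator $T$ is locally maximal on $\operatorname{int}\operatorname{edom}(T)$;*

iii) *a quasimonotone operator with effective domain $X$ is maximal whenever it agrees, near each point, with some maximal quasimonotone operator.*

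*Proof.* Corollary 3.10 gives i)⇒ii). Local maximality at a point depends only on the operator near that point, so ii)⇒iii). If $\dim X\ge3$, then $N_{|\ell|}$ violates iii) by Theorem 4.1. □

We turn to the assumption on the space. Denote by $\omega_1$ the first uncountable ordinal, and give $[0,\omega_1]$ the order topology. The next result should be compared with both parts of Corollary 3.9.

**Theorem 4.3.** *Suppose that the unit ball of $X^*$, with the $w^*$ topology, contains a homeomorphic copy of $[0,\omega_1]$. Then there is a quasimonotone operator $T:X\rightrightarrows X^*$ which is cone usc everywhere, whose values are nontrivial, pointed, convex and $w^*$-closed cones, and such that*
$$T^\nu(x)\ne T(x)\qquad\text{for every }x\in X.$$

*Proof.* After a translation, we have a bounded, injective and $w^*$-continuous family $\{\varphi_\alpha\}_{\alpha\le\omega_1}$ in $X^*$ with $\varphi_{\omega_1}=0$.

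For each limit ordinal $\alpha<\omega_1$, continuity gives a unit vector $x_\alpha$, an integer $k_\alpha\ge1$ and $\beta_\alpha<\alpha$ such that $\langle\varphi_\beta,x_\alpha\rangle\ge1/k_\alpha$ for $\beta\in[\beta_\alpha,\alpha]$. By Fodor's pressing down lemma, the pair $(\beta_\alpha,k_\alpha)$ is the same for uncountably many $\alpha$. Discarding an initial segment and rescaling, we may thus assume that for each $\gamma<\omega_1$ there is a unit vector $u_\gamma$ with
$$\langle\varphi_\beta,u_\gamma\rangle\ge1\qquad\forall\beta\le\gamma.\tag{4.2}$$

Define $J:X\to C[0,\omega_1]$ by $Jx(\beta)=\langle\varphi_\beta,x\rangle$. For $\alpha<\omega_1$ let
$$K_\alpha=\{J^*\mu:\ \mu\text{ is a nonnegative Radon measure carried by }[\alpha,\omega_1]\}.$$
Removing the atom at $\omega_1$ does not change $J^*\mu$. By inner regularity, what remains is carried by $[\alpha,\gamma]$ for some $\gamma<\omega_1$. For such a measure, (4.2) gives
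$$\|J^*\mu\|\ge\|\mu\|.\tag{4.3}$$
Hence the convex cone $K_\alpha$ is nontrivial and pointed. By (4.3), its elements of norm at most one are represented by measures of mass at most one, so they form a $w^*$-compact set. By the Krein–Šmulian theorem, $K_\alpha$ is $w^*$-closed.

The continuous function $Jx$ vanishes at $\omega_1$, hence on $[\alpha,\omega_1]$ for some $\alpha<\omega_1$. Let $\alpha(x)$ be the least such $\alpha$, and define
$$T(x)=K_{\alpha(x)}.$$
If $\alpha(y)\le\alpha(x)$, all elements of $T(x)$ vanish at both $x$ and $y$. So the operator $x\mapsto T(x)\cup(-T(x))$ is quasimonotone. It follows that $T$ is quasimonotone and that $-T(x)\subseteq T^\nu(x)$. As $T(x)$ is pointed and nontrivial, $T^\nu(x)\ne T(x)$.

Suppose that $T$ is not cone usc at $x$. Then there are a $w^*$-open cone $K\supseteq T(x)\setminus\{0\}$, points $x_j\to x$ and nonzero functionals $x_j^*\in T(x_j)\setminus K$. Passing to a subsequence, assume that $\alpha(x_j)$ is nondecreasing, with supremum $\alpha<\omega_1$. All the functions $Jx_j$ vanish on $[\alpha,\omega_1]$, so $\alpha(x)\le\alpha$.

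After rescaling, $x_j^*=J^*\mu_j$, where $\mu_j$ is a probability measure on $[\alpha(x_j),\gamma]$ and $\gamma<\omega_1$ does not depend on $j$. A $w^*$-cluster point $\mu$ of $\{\mu_j\}$ is a probability measure on $[\alpha,\gamma]$. By (4.3), $J^*\mu\in T(x)\setminus\{0\}\subseteq K$. But $J^*\mu$ is a cluster point of a sequence in the $w^*$-closed set $X^*\setminus K$, a contradiction. □

**Example 4.4.** In $X=\ell^1(\omega_1)$ one can take for $\varphi_\alpha$ the characteristic function of $[\alpha,\omega_1[$. Then $T(x)$ is the cone of bounded, nonnegative, nondecreasing functions on $\omega_1$ that vanish on the support of $x$. Theorem 4.3 also applies to $C[0,\omega_1]$, and to the space of Radon measures on $[0,1]$, which has $\ell^1(\omega_1)$ as a quotient.

Recall that a compact space is *Corson* (respectively, *Valdivia*) if it embeds in a product of real lines so that all its points (respectively, a dense set of its points) have countable support. A Banach space is WLD exactly when its dual ball is Corson in the $w^*$ topology. The dual ball of every space $L^1(\mu)$ is Valdivia (see [14] for both facts).

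**Corollary 4.5.** *Let the dual ball of $X$ be Valdivia compact. Then the following are equivalent:*

i) *$X$ is WLD;*

ii) *every cone usc quasimonotone operator $T:X\rightrightarrows X^*$ whose values are nontrivial, pointed, convex and $w^*$-closed cones is maximal.*

*Proof.* Corollary 3.9 gives i)⇒ii). By a theorem of Deville and Godefroy [7], a Valdivia compact space which is not Corson contains a copy of $[0,\omega_1]$. The converse thus follows from Theorem 4.3. □

**Remark 4.6.** We do not decide whether the conclusion of Theorem 3.8 holds in spaces that are not WLD and whose dual ball contains no copy of $[0,\omega_1]$.

It remains to discuss the continuity assumption. In the presence of a compact base, [2, Prop. 3.7] needs only upper sign continuity, in any Banach space. In Theorem 3.8 this weakening is impossible already in the plane.

**Example 4.7.** Define $T:\mathbb R^2\rightrightarrows\mathbb R^2$ by $T(x)=\mathbb R_+x$ for $x\ne0$ and $T(0)=\mathbb R\times\{0\}$. This operator is quasimonotone and upper sign continuous, has closed convex values and has no flat. However, $T^\nu(0)=\mathbb R^2$.

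For pointed values the answer depends on the space. The negative part below uses the familiar example of a convex set consisting of support points (see [3]).

**Proposition 4.8.** *Let $X$ be WLD. Then the following are equivalent:*

i) *$X$ is separable;*

ii) *a quasimonotone operator $T$ with $\operatorname{int}\operatorname{edom}(T)\ne\emptyset$ is maximal whenever, at each $x\in\operatorname{int}\operatorname{edom}(T)$, it is upper sign continuous and $\mathbb R_+T(x)$ is pointed, convex and $w^*$-closed.*

*Proof.* i)⇒ii). Let $x\in\operatorname{int}\operatorname{edom}(T)$ and $K=\mathbb R_+T(x)$. Take a sequence $\{p_k\}$ dense in the intersection of $K^\circ$ with the closed unit ball, and put $p=\sum_k2^{-k}p_k$. If $z^*\in K$ vanishes at $p$, then it vanishes on $K^\circ$. In that case $-z^*\in K$, so $z^*=0$. Thus all nonzero elements of $K$ are negative at $p$.

Suppose that $x^*\in T^\nu(x)\setminus K$, and choose $v_0\in K^\circ$ with $\langle x^*,v_0\rangle>0$. For small $\eta>0$ the vector $v=v_0+\eta p$ satisfies (3.4). By the definition of $T^\nu$, all elements of $T(x+tv)$, $t>0$, are nonnegative at $v$, and for small $t$ some of them are nonzero. Upper sign continuity then contradicts (3.4).

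ii)⇒i). A nonseparable WLD space has an uncountable biorthogonal system $\{(e_\gamma,e_\gamma^*)\}$ in which the vectors $e_\gamma$ have dense linear span (see [11, Ch. 5]). At each point of $X$, all but countably many $e_\gamma^*$ vanish. Let $C$ be the closed convex cone generated by the $e_\gamma$, and let $T=N_f$ with $f=\operatorname{dist}(\cdot,C)$.

Every element of $T(x)$ is bounded above on $C$, hence nonpositive at each $e_\gamma$. Therefore $T(x)$ is pointed. Outside $C$ the operator is nontrivial and cone usc, hence upper sign continuous.

If $x\in C$ and $v\in X$, choose $\gamma$ such that $e_\gamma^*$ vanishes at $x$ and at $v$. Then $-e_\gamma^*$ is a nonzero element of $T(x)$ vanishing at $v$. So $T$ is nontrivial and upper sign continuous on $C$ as well. By (2.1), $T^\nu=X^*$ on $C$, and $T$ is not maximal. □
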